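# DIMENSION-FREE SAMPLE BOUNDS FOR A BASIS-FREE LEAST SQUARES MONTE CARLO METHOD UNDER LINEAR STATE DYNAMICS

Claude

*Autonomous unpublished manuscript*

We study control problems with finitely many positions and an uncontrolled state, which evolves in a Hilbert space under independent random linear maps of unknown law. We assume second moment bounds on the dynamics, and rewards which are positively homogeneous and Lipschitz in a Hilbert–Schmidt seminorm. Given $n$ observed transitions per date, a least squares method which generates its own basis returns a policy with expected loss $O(n^{-1/4}\sqrt{\log n})$. For normalized dynamics, the constant is independent of the dimension and polynomial in the horizon and in the number of positions. A variant depends only logarithmically on the number of positions. No method improves the exponent $1/4$ uniformly in the dimension. These results concern sample size, not running time.

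**1. Introduction.** The operator of a gas storage and the holder of an American option face problems of the same form. Each moves between finitely many positions, while the rewards depend on a random state which the agent cannot influence. This state may be as large as an entire forward curve. The least squares Monte Carlo method [16], [18] treats such problems by estimating the conditional expectations of the backward induction from a sample of state transitions.

Convergence results for this method depend on how well a chosen class of functions approximates the unknown value functions [4], [7], or on a source condition in a kernel space [6]. Expressivity results for neural networks [12], [21] show that good approximations exist in certain models, but do not determine the number of observations needed to find them. Nested simulation avoids approximating classes and has dimension-free guarantees [3], [11]. However, it needs a simulator which can be restarted from a chosen state, so it cannot be run on a recorded sample.

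Hinz [13] proposed to do without a prescribed basis. Assuming convex value functions, he fits non-negative combinations of convex functions, derives new basis elements from the current fit, and stops at a *non-improvable projection*. His aim was a regression method which, at least in theory, escapes the curse of dimensionality. No error bound is given in [13], and convexity alone cannot supply one of the desired kind: the minimax $L^2$ error of Lipschitz convex regression in dimension $d$ has order $n^{-2/(d+4)}$, see [15].

In this work we reach that aim, as far as sample size is concerned, for linear state dynamics. Such dynamics is a standard source of convex value functions and underlies the convex switching systems of [14]. In contrast to [14], the law of the random linear maps is unknown, and the maps themselves are not observed. Under the moment bounds (2.3) and the reward condition (2.5), we obtain a policy with expected loss at most

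$$22\,NB\sqrt{P\log_2 n}\;n^{-1/4}.$$

Here $N$ is the horizon, $P$ the number of positions, $B$ the total size of the rewards, and $n>P^2$ the number of independent transitions per date. There is no approximation error term, and no density or parametric form is assumed. A variant replaces $\sqrt{P\log_2 n}$ by a constant multiple of $\log_2(2nP)$. The order $n^{-1/4}$ is unavoidable even for a single decision with a linear reward. Thus the whole nonlinear control problem has the same minimax exponent as linear regression on a Hilbert ball.

Our basis update differs from that of [13]. We compose the previous value function with linear maps, rather than taking maxima with affine functions. Two observations drive the analysis. First, since the state is uncontrolled, one Hilbert–Schmidt seminorm controls the value functions of all positions, and its size grows only additively through the backward induction. Second, when this seminorm is split into dyadic spectral blocks, the growing complexity of the blocks is offset by their decreasing noise.

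Several ingredients have precedents. Earlier value functions serve as basis elements in reinforced regression [2]. Fitting a transition model through its action on the current value function is the principle of value-aware model learning [8]. The spectral truncation is akin to active subspaces [5], the telescoping over blocks follows the multilevel idea [10], and the improvement step is that of Frank and Wolfe [9].

Section 2 states the model, and Section 3 describes one regression step. The main results are given in Section 4 and proved in Section 6.

**2. Optimal control under linear state dynamics.** We use the control model of [13]. At each date $t=0,\dots,N$, the agent holds a position $p$ from a set $\mathcal P$ with $P$ elements, observes the state $z$, and chooses an action $a$ from a finite set $\mathcal A$. The agent then receives $R_t(p,z,a)$ and moves to the position $\alpha(p,a)$.

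The state space $\mathcal Z$ is a separable real Hilbert space, of finite or infinite dimension. We write $|\cdot|$ for its norm and for Euclidean norms, and $\|\cdot\|$ for the Hilbert–Schmidt norm of an operator. The state follows

$$Z_{t+1}=W_{t+1}Z_t,\qquad t=0,\dots,N-1, \tag{2.1}$$

where the $W_t$ are random bounded linear operators and $Z_0,W_1,\dots,W_N$ are independent. With $T_tf(p,z)=Ef(p,W_{t+1}z)$, the optimal values satisfy $V_N^*(p,z)=\max_aR_N(p,z,a)$ and

$$V_t^*(p,z)=\max_{a\in\mathcal A}\big(R_t(p,z,a)+T_tV_{t+1}^*(\alpha(p,a),z)\big). \tag{2.2}$$

The value of a policy $\pi$ is denoted by $V_t^\pi$. About the laws in (2.1) we assume only that

$$E|W_t^*y|^2\le|y|^2\quad\text{and}\quad E|Z_t|^2\le1\qquad\text{for all $t$ and all }y\in\mathcal Z. \tag{2.3}$$

Call $f:\mathcal P\times\mathcal Z\to\mathbb R$ *dominated* by a Hilbert–Schmidt operator $S$ if

$$f(p,cz)=cf(p,z),\qquad |f(p,z)-f(p,z')|\le|S(z-z')| \tag{2.4}$$

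for all $p,z,z'$ and $c\ge0$. Replacing $S$ by $(S^*S)^{1/2}$, we always take $S$ self-adjoint and non-negative. Our condition on the rewards is:

$$\text{for each $t$, a known operator $L_t$ dominates $R_t(\cdot,\cdot,a)$ for all }a\in\mathcal A. \tag{2.5}$$

We set $B=\sum_{t=0}^N\|L_t\|$.

The agent knows $\alpha$ and the rewards. For each $t<N$, the agent also receives a sample $\mathcal S_t$ of $n$ independent copies of $(Z_t,Z_{t+1})$. Samples of different dates are independent. No other information about the dynamics is available.

**Remark** The constants in (2.3) are a normalization. Suppose that $E|W_t^*y|^2\le\kappa^2|y|^2$ with a known $\kappa\ge1$, and that $E|Z_t|^2\le\rho^2$. Dividing $Z_t$ by $\rho\kappa^t$ and multiplying $R_t$ by the same number leaves the problem unchanged and gives (2.3). It increases $B$ by a factor of at most $\rho\kappa^N$.

**Example** Let a forward curve follow $X_{t+1}=A_{t+1}X_t+\xi_{t+1}$, where the pairs $(A_t,\xi_t)$ are independent of each other and of $X_0$. Assume that $E\xi_t=0$ and

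$$E|A_t^*y|^2+E\langle\xi_t,y\rangle^2\le(1+c/N)|y|^2.$$

Then $Z_t=(1,X_t)$ satisfies (2.1) with $W_t^*(y_0,y)=(y_0+\langle\xi_t,y\rangle,A_t^*y)$, so that $\kappa^N\le e^{c/2}$. The constant coordinate turns affine rewards into linear ones.

Suppose that each $R_t(p,\cdot,a)$ is a maximum of linear functionals of norm at most $M_t$, all taken from one $k$-dimensional subspace. Then (2.5) holds with $L_t$ equal to $M_t$ times the projector onto that subspace, and $\|L_t\|=M_t\sqrt k$. For a storage traded at one spot price, or for a basket put, we have $k=2$. In $\mathbb R^d$ we may always take $k=d$.

**3. Least-squares method and domination.** Fix a date $t$ and write $Z,Z',\mathbf W,T$ for $Z_t,Z_{t+1},W_{t+1},T_t$. Let $(z_i,z_i')_{i=1}^n$ be the sample and put $u_i=z_i/|z_i|$. Indices with $z_i=0$, for which also $z_i'=0$, are omitted from all sums. We are given a function $f$ dominated by $S$ and wish to estimate $Tf$. Put $b=\|S\|$. If $b=0$, then $f=0$ and we return zero.

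**3.1. A basis generated by the value function.** The function $Tf$ is an average of compositions of $f$ with linear maps. We therefore build our basis from such compositions, using the bounded operators in

$$\mathcal W=\{W:\ \|SW\|\le b\}.$$

Let $s_1\ge s_2\ge\cdots$ be the positive eigenvalues of $S$, with orthonormal eigenvectors $v_1,v_2,\dots$. If the list is finite, continue it with $s_j=0$ and $v_j=0$. Let $\Pi_\ell$ be the projector onto the span of $\{v_j:j<2^\ell\}$, so that $\Pi_0=0$. Given a number $m\ge1$ of levels, define

$$f_\ell(p,y)=f(p,\Pi_\ell y)-f(p,\Pi_{\ell-1}y),\qquad \ell=1,\dots,m. \tag{3.1}$$

These increments add up to $f(p,\Pi_my)$. Collect them in the vector $F(y)=(f_\ell(p,y))_{p,\ell}\in\mathbb R^{Pm}$. Our basis elements are the vector-valued functions

$$\psi_W(z)=F(Wz),\qquad W\in\mathcal W,$$

and $\mathcal C$ denotes their convex hull. Each $\Phi=\sum_j\lambda_j\psi_{W_j}\in\mathcal C$ yields, by summation over the levels, a candidate for $Tf$:

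$$\phi(p,z)=\sum_{\ell=1}^m\Phi_\ell(p,z)=\sum_j\lambda_jf(p,\Pi_mW_jz). \tag{3.2}$$

If $f$ is convex in the state, so is $\phi$. Moreover, by Jensen's inequality, $\phi$ is dominated by the operator $S'$ given by

$$|S'z|^2=\sum_j\lambda_j|\Pi_mSW_jz|^2,\qquad\text{and}\qquad\|S'\|\le b. \tag{3.3}$$

For (3.3) it is essential that all positions and all levels share the same $\lambda_j$ and $W_j$. This is what prevents the dominating operator from growing geometrically with the horizon.

**3.2. An algorithm for non-improvable projection.** Assume $n>P^2$ and set

$$m=\lceil\log_2(\sqrt n/P)\rceil,\qquad \eta=4Pb^2/\sqrt n.$$

For arrays $U=(U_i)$ and $U'=(U_i')$ of vectors in $\mathbb R^{Pm}$, introduce the scalar product

$$\langle U,U'\rangle_n=\frac1n\sum_i\frac{U_i\cdot U_i'}{|z_i|}$$

with norm $|\cdot|_n$. A function $\Phi$ is identified with the array $(\Phi(z_i))$, and the observations form the array $Y=(F(z_i'))$. We call $\Phi\in\mathcal C$ *non-improvable* if

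$$\langle Y-\Phi,\psi_W-\Phi\rangle_n\le\eta\qquad\text{for all }W\in\mathcal W. \tag{3.4}$$

Such a projection is found as follows.

- **Step 0 (Initialization)** Compute the projectors $\Pi_\ell$ and the array $Y$. Set $\Phi=\psi_0=0$.
- **Step 1 (Test for termination)** If (3.4) holds, return $\phi$ and $S'$ from (3.2) and (3.3). Otherwise choose a $W\in\mathcal W$ which violates (3.4).
- **Step 2 (Minimization)** Replace $\Phi$ by the point of the segment between $\Phi$ and $\psi_W$ which is nearest to $Y$. Go to Step 1.

**Remark** By (2.4) we have $|\psi_W(z)|^2\le Pb^2|z|^2$, so $\mathcal C$ has a finite diameter $\varrho$ on the sample. Each pass through Step 2 lowers $|Y-\Phi|_n^2$ by at least $\min(\eta,\eta^2/\varrho^2)$. Hence the algorithm terminates. We do not claim that it is efficient. Step 1 is a non-concave maximization, and direct evaluation of the nested value functions in Section 4 takes time exponential in the horizon.

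**3.3. A variant for many positions.** For $k$ storages with $q$ levels each, we have $P=q^k$. To cover such cases, we replace least squares by a minimum distance criterion of the type introduced by Yatracos [20].

Put $\Lambda=\log_2(2nP)$. If $n\le\Lambda^4$, return $\phi=0$ and $S'=0$. Otherwise set

$$m=\lceil\log_2(\sqrt n/\Lambda^2)\rceil,\qquad\delta=bn^{-1/4},\qquad X=\mathcal P\times\{u_1,\dots,u_n\}.$$

For each level $\ell$, take a smallest $\delta$-net of $\{\Phi_\ell:\Phi\in\mathcal C\}$ in the maximum norm on $X$. For each pair $\chi,\chi'$ in this net, choose positions $p_i$ and signs $\omega_i$ such that

$$\omega_i(\chi-\chi')(p_i,u_i)=\max_p|\chi-\chi'|(p,u_i),$$

and form the linear functional $\Gamma(U)=\frac1n\sum_i\omega_iU_i(p_i,\ell)$. Let $\mathcal T_\ell$ be the set of these functionals. It is chosen without looking at the $z_i'$. Define the seminorm

$$\mathcal D(U)=\sum_{\ell=1}^m\max_{\Gamma\in\mathcal T_\ell}|\Gamma(U)|.$$

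Choose $\Phi\in\mathcal C$ which minimizes $\mathcal D(Y-\Phi)$ to within $\delta$, and return $\phi$ and $S'$ as before.

The accuracy of the two procedures is described by

$$\gamma_n=\begin{cases}11\sqrt{P\log_2n}\;n^{-1/4}&\text{for any non-improvable projection, if }n>P^2,\\[2pt] C\log_2(2nP)\,n^{-1/4}&\text{for the variant.}\end{cases} \tag{3.5}$$

Throughout, $C$ denotes a universal constant, whose value may change from line to line.

PROPOSITION 3.1. *Assume (2.1) and (2.3). Let $f$ be a fixed function dominated by $S$, and let $Z$ be independent of the sample. Then*

$$E\max_{p}|\phi(p,Z)-Tf(p,Z)|\le\|S\|\,\gamma_n.$$

**4. Approximate control from a sample.** To iterate this step we need to add dominating operators. Define $L\boxplus S$ by

$$|(L\boxplus S)z|^2=(\|L\|+\|S\|)\Big(\frac{|Lz|^2}{\|L\|}+\frac{|Sz|^2}{\|S\|}\Big),$$

omitting any term whose operator is zero. Taking traces and using the Cauchy–Schwarz inequality gives

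$$\|L\boxplus S\|=\|L\|+\|S\|,\qquad |Lz|+|Sz|\le|(L\boxplus S)z|. \tag{4.1}$$

Start with $\phi_N=0$ and $S_N'=0$. For $t=N,\dots,0$, put

$$\hat V_t(p,z)=\max_{a\in\mathcal A}\big(R_t(p,z,a)+\phi_t(\alpha(p,a),z)\big),\qquad S_t=L_t\boxplus S_t', \tag{4.2}$$

and let $\hat\pi_t(p,z)$ be a maximizing action. For $t<N$, the pair $(\phi_t,S_t')$ is obtained by applying one of the procedures of Section 3 to $(\hat V_{t+1},S_{t+1})$ and the sample $\mathcal S_t$. The same procedure is used at all dates.

THEOREM 4.1. *Assume the linear dynamics (2.1), the moment bounds (2.3) and the reward condition (2.5). Given independent samples of $n$ transitions per date, the scheme (4.2) satisfies*

$$E\max_p\big|\hat V_0(p,Z_0)-V_0^*(p,Z_0)\big|\le NB\gamma_n,$$

$$E\max_p\big(V_0^*(p,Z_0)-V_0^{\hat\pi}(p,Z_0)\big)\le2NB\gamma_n,$$

*with $\gamma_n$ from (3.5). The expectations are taken over the samples and an independent initial state. If the rewards are convex in the state, so are all $\hat V_t$.*

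Up to logarithmic factors, $P^2(NB/\varepsilon)^4$ transitions per date therefore suffice for least squares to reach an expected loss $\varepsilon$. For the variant, $(NB/\varepsilon)^4$ suffice. For arbitrary positively homogeneous Lipschitz rewards on $\mathbb R^d$, we may take each $L_t$ to be a multiple of the identity. The sample size then grows like $d^2$, again up to logarithms.

The exponent of $n$ is optimal.

THEOREM 4.2. *Let $n,N\ge1$, $B>0$ and $\dim\mathcal Z\ge3\sqrt n+1$. There is a problem with two positions and linear rewards, satisfying (2.5) with this $B$, which has the following property. For every method which turns the samples into a policy $\pi$, some dynamics satisfying (2.1) and (2.3) gives*

$$E\big(V_0^*(p,Z_0)-V_0^\pi(p,Z_0)\big)\ge\tfrac1{14}Bn^{-1/4}$$

*at a prescribed initial position $p$.*

Neither linearity nor domination can simply be dropped from Theorem 4.1.

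PROPOSITION 4.3. *Let $\mathcal Z=\mathbb R^{d+1}$, $N=1$ and $P=2$, with $|Z_0|,|Z_1|\le1$. In each of the following cases, every method has expected loss at least $1/12$ on some instance.*

*(i) The rewards are linear with $B\le2$, the value functions are convex and $3$-Lipschitz, the dynamics may be nonlinear, and $n\le e^{d/8}/2$.*

*(ii) The dynamics satisfies (2.1) and (2.3), the rewards are convex, positively homogeneous and $2$-Lipschitz, and $n\le d/2$.*

**5. Conclusion.** Under linear dynamics with the moment bounds (2.3) and dominated rewards, a regression method which builds its own basis has a dimension-free error of optimal order in $n$, up to a logarithm. As envisaged in [13], it suffices to stop at a non-improvable projection. The method preserves convexity, but the error bound comes from domination, and Proposition 4.3 shows that convexity could not replace it.

We have not determined the optimal dependence on the horizon. Our analysis also uses a fresh sample at each date and does not cover actions which influence the state. For applications, the main open question is to find subclasses in which the search in Step 1 and the evaluation of (4.2) can be carried out efficiently.

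**6. Appendix: Error bounds for the projections.** We keep the notation of Section 3. The function $\psi_W$ depends continuously on $SW$ in the Hilbert–Schmidt norm, so all suprema below can be restricted to countable sets. Choices made by the algorithms are understood to be measurable. The symbols $\sigma_i,\sigma_{ij}$ denote independent uniform random signs.

We use three standard tools, see [19]. The first is symmetrization: for independent integrable processes $H_i$,

$$E\sup_s\pm\sum_i\big(H_i(s)-EH_i(s)\big)\le2E\sup_s\sum_i\sigma_iH_i(s).$$

The others are the maximal inequality for finitely many Rademacher sums and Dudley's entropy bound. We also need two further results.

*Vector contraction* [17]. Let $h_i$ be real-valued and $x_i$ be $\mathbb R^K$-valued functions on a countable set, with $|h_i(s)-h_i(s')|\le|x_i(s)-x_i(s')|$ for all $s,s'$. Then

$$E\sup_s\sum_i\sigma_ih_i(s)\le\sqrt2\,E\sup_s\sum_{i,j}\sigma_{ij}x_{ij}(s). \tag{6.1}$$

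*Covering by shattering* [1]. A class of functions *$\beta$-shatters* the points $x_1,\dots,x_k$ if there are numbers $c_i$ such that, for every choice of signs $\omega_i$, some member $h$ satisfies $\omega_i(h(x_i)-c_i)\ge\beta$ for all $i$. Consider a class of functions from a finite set $X$ to $[-b,b]$, and let $0<\beta\le b$. If it $(\beta/4)$-shatters at most $k$ points, where $k\ge1$, then it has a $\beta$-net in the maximum norm whose cardinality has logarithm at most

$$Ck\log^2(2|X|b/\beta). \tag{6.2}$$

We first check that the regression target is within reach of the basis. Put

$$G(z)=EF(\mathbf Wz),\qquad g(p,z)=\sum_{\ell=1}^mG_\ell(p,z)=Ef(p,\Pi_m\mathbf Wz).$$

LEMMA 6.1. *On every finite set of points, $G$ belongs to the closure of $\mathcal C$. Moreover,*

$$E\max_p|g(p,Z)-Tf(p,Z)|\le b\,2^{-m/2}. \tag{6.3}$$

*Proof.* By (2.3),

$$E\|S\mathbf W\|^2=\sum_js_j^2\,E|\mathbf W^*v_j|^2\le b^2.$$

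Hence $\theta=\|S\mathbf W\|/b$ has mean at most one. If $\theta>0$, then $\mathbf W/\theta\in\mathcal W$, and $\psi_{\mathbf W}=\theta\psi_{\mathbf W/\theta}$ by homogeneity. If $\theta=0$, then $\psi_{\mathbf W}=0$ by (2.4), because the projectors commute with $S$. Thus

$$G=E\big(\theta\,\psi_{\mathbf W/\theta};\ \theta>0\big)+(1-E\theta)\,\psi_0$$

is an average of basis elements under a probability measure. This proves the first claim.

For the second, $s_j\le b/\sqrt j$ gives

$$|f(p,y)-f(p,\Pi_my)|\le s_{2^m}|y|\le b\,2^{-m/2}|y|.$$

Insert $y=Z'$, take conditional expectations given $Z$, and use $E|Z'|\le1$. □

The next lemma says that the complexity of level $\ell$ grows at most like $2^{\ell/2}$, whatever the dimension of $\mathcal Z$ and however $f$ was produced.

LEMMA 6.2. *For any finite families $p_i\in\mathcal P$, $y_i\in\mathcal Z$, $c_i\in\mathbb R$, put $\zeta=(\sum_ic_i^2|y_i|^2)^{1/2}$. Then*

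$$E\sup_{W\in\mathcal W}\sum_i\sigma_ic_if(p_i,\Pi_\ell Wy_i)\le\sqrt2\,b\,2^{\ell/2}\zeta,\qquad\ell\ge0, \tag{6.4}$$

$$E\sup_{W\in\mathcal W}\sum_i\sigma_ic_if_\ell(p_i,Wy_i)\le(1+\sqrt2)\,b\,2^{\ell/2}\zeta,\qquad\ell\ge1. \tag{6.5}$$

*Proof.* Identify the range of $\Pi_\ell$ with $\mathbb R^K$, where $K<2^\ell$. The operator $A=\Pi_\ell SW$ has $\|A\|\le b$. By (2.4), inequality (6.1) applies with $x_i(W)=c_iAy_i$. Write $\boldsymbol\sigma_i=(\sigma_{ij})_{j\le K}$. The left-hand side of (6.4) is then at most

$$\sqrt2\,E\sup_{\|A\|\le b}\sum_ic_i\,\boldsymbol\sigma_i\cdot Ay_i=\sqrt2\,b\,E\Big\|\sum_ic_i\,\boldsymbol\sigma_i\otimes y_i\Big\|\le\sqrt2\,b\sqrt K\,\zeta.$$

To get (6.5), apply (6.4) to the two terms in (3.1), with $-c_i$ in place of $c_i$ for the second. □

The noise decreases with the level fast enough to compensate.

LEMMA 6.3. *The numbers $\tau_\ell=(E\max_pf_\ell(p,Z')^2)^{1/2}$ satisfy*

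$$\sum_{\ell=1}^m2^{\ell/2}\tau_\ell\le\sqrt6\,b. \tag{6.6}$$

*Proof.* Let $\mu_\ell=E|(\Pi_\ell-\Pi_{\ell-1})Z'|^2$. Orthogonality and (2.3) give $\sum_\ell\mu_\ell\le1$, and (2.4) gives $\tau_\ell\le s_{2^{\ell-1}}\sqrt{\mu_\ell}$.

For $\ell\ge2$, each of the $2^{\ell-2}$ numbers $s_j$ with $2^{\ell-2}\le j<2^{\ell-1}$ is at least $s_{2^{\ell-1}}$. Therefore

$$\sum_{\ell\ge1}2^\ell s_{2^{\ell-1}}^2\le2s_1^2+4\sum_js_j^2\le6b^2.$$

The Cauchy–Schwarz inequality completes the proof. □

For $\Phi\in\mathcal C$, with $\phi$ as in (3.2), define

$$r_\Phi(z)=\max_p|\phi(p,z)-g(p,z)|.$$

Whatever rule selects $\Phi$ from the sample, symmetrization gives

$$Er_\Phi(Z)\le E\,\frac1n\sum_ir_\Phi(z_i)+2\mathcal R,\qquad\mathcal R=E\sup_{\Psi\in\mathcal C}\frac1n\sum_i\sigma_ir_\Psi(z_i). \tag{6.7}$$

We also write $\bar z=\frac1n\sum_i|z_i|$ and note that $E\bar z\le1$.

*Proof of Proposition 3.1 for non-improvable projections.* By Lemma 6.1, inequality (3.4) remains true with $G$ in place of $\psi_W$. Consequently

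$$|\Phi-G|_n^2\le\eta+\langle Y-G,\Phi-G\rangle_n\le\eta+\sup_{W\in\mathcal W}\langle Y-G,\psi_W\rangle_n-\langle Y-G,G\rangle_n.$$

Given the $z_i$, the vectors $Y_i$ are independent with means $G(z_i)$. Hence the last term has mean zero. We symmetrize the supremum conditionally on the $z_i$, use homogeneity, and treat each pair $(p,\ell)$ separately. With (6.5), Jensen's inequality and (6.6), this gives

$$\begin{aligned}E\sup_W\langle Y-G,\psi_W\rangle_n&\le\frac2n\sum_{p,\ell}E\sup_W\sum_i\sigma_if_\ell(p,z_i')\,f_\ell(p,Wu_i)\\&\le\frac{2(1+\sqrt2)Pb}{\sqrt n}\sum_\ell2^{\ell/2}\tau_\ell\le\frac{12Pb^2}{\sqrt n}.\end{aligned}$$

Thus $E|\Phi-G|_n^2\le16Pb^2/\sqrt n$. Since $r_\Phi(z)\le\sqrt m\,|\Phi(z)-G(z)|$, two applications of the Cauchy–Schwarz inequality yield

$$E\,\frac1n\sum_ir_\Phi(z_i)\le\sqrt m\;E\big(|\Phi-G|_n\,\bar z^{1/2}\big)\le4b\sqrt{mP}\,n^{-1/4}. \tag{6.8}$$

Next, $r_\Phi(z_i)$ is a $1$-Lipschitz function of the vector $(\phi(p,z_i))_p$. Apply (6.1), and note that a linear functional has the same supremum over $\mathcal C$ as over the basis elements. With (6.4) and $E|Z|^2\le1$, we obtain

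$$2\mathcal R\le\frac{2\sqrt2}n\sum_pE\sup_W\sum_i\sigma_{ip}f(p,\Pi_mWz_i)\le\frac{4Pb\,2^{m/2}}{\sqrt n}. \tag{6.9}$$

Our choice of $m$ satisfies $\sqrt n/P\le2^m<2\sqrt n/P$. By (6.3) and (6.7)–(6.9), the error in the proposition is at most

$$\big(1+4\sqrt m+4\sqrt2\big)\,b\sqrt P\,n^{-1/4}.$$

As $1\le m\le\log_2n$, this is at most $11\,b\sqrt{P\log_2n}\;n^{-1/4}$. □

*Proof of Proposition 3.1 for the variant.* If $n\le\Lambda^4$, the error of $\phi=0$ is at most $bE|Z'|\le b\Lambda n^{-1/4}$. So assume $n>\Lambda^4$.

Let $\mathcal F_\ell$ be the convex hull of the functions $(p,u)\mapsto f(p,\Pi_\ell Wu)$ on $X$, with $W\in\mathcal W$. These functions take values in $[-b,b]$. If $\mathcal F_\ell$ $\beta$-shatters $k$ points, then (6.4) gives

$$k\beta\le\sqrt2\,b\,2^{\ell/2}\sqrt k,$$

that is, $k\le2^{\ell+1}b^2/\beta^2$. By (6.2), the covering numbers in the maximum norm on $X$ satisfy

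$$\log\mathcal N(\mathcal F_\ell,\beta)\le C\,2^\ell b^2\beta^{-2}\Lambda^2,\qquad b/(2n)\le\beta\le b. \tag{6.10}$$

Each $\Phi_\ell$ lies in $\mathcal F_\ell-\mathcal F_{\ell-1}$. Using (6.10) with $\beta=\delta/2$, we get

$$\log(2|\mathcal T_\ell|)\le C\,2^\ell\Lambda^2\sqrt n.$$

The functionals in $\mathcal T_\ell$ are fixed once the $z_i$ are given. Conditional symmetrization, the maximal inequality and (6.6) therefore yield

$$E\,\mathcal D(Y-G)\le\sum_\ell2\tau_\ell\Big(\frac{2C\,2^\ell\Lambda^2\sqrt n}{n}\Big)^{1/2}\le Cb\Lambda n^{-1/4}. \tag{6.11}$$

By Lemma 6.1 and the choice of $\Phi$, we have $\mathcal D(\Phi-G)\le2\mathcal D(Y-G)+\delta$.

Fix $\ell$. The net also covers the closure of its class, so it contains elements $\chi$ and $\chi'$ within $\delta$ of $\Phi_\ell$ and $G_\ell$, respectively. For the positions and signs attached to this pair,

$$\max_p|\Phi_\ell-G_\ell|(p,u_i)\le\omega_i(\Phi_\ell-G_\ell)(p_i,u_i)+4\delta.$$

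Multiply by $|z_i|/n$ and sum over $i$ and $\ell$. This gives

$$\frac1n\sum_ir_\Phi(z_i)\le\mathcal D(\Phi-G)+4m\delta\bar z.$$

By (6.11) and $m\le\Lambda$, the expectation of the right-hand side is at most $Cb\Lambda n^{-1/4}$.

It remains to bound $\mathcal R$. Put $w=(\frac1n\sum_i|z_i|^2)^{1/2}$, so that $Ew\le1$. A $\beta$-net of $\mathcal F_m$ induces a $\beta w$-net of the vectors $(r_\Psi(z_i))_i$ in the normalized Euclidean norm. Dudley's bound, truncated at $\beta=b/n$, and (6.10) give

$$\mathcal R\le C\,Ew\,\Big(\frac bn+\frac1{\sqrt n}\int_{b/n}^b\frac{2^{m/2}b\Lambda}{\beta}\,d\beta\Big)\le\frac{Cb\,2^{m/2}\Lambda^2}{\sqrt n}.$$

Since $\sqrt n/\Lambda^2\le2^m<2\sqrt n/\Lambda^2$, both this quantity and the bound (6.3) are at most $Cb\Lambda n^{-1/4}$. The claim follows from (6.7). □

*Proof of Theorem 4.1.* Domination by a given operator is preserved under finite maxima and under relabelling of positions. By (3.3), (4.1) and backward induction, $S_t$ dominates $\hat V_t$, and

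$$\|S_t\|\le\sum_{s\ge t}\|L_s\|\le B.$$

The same induction, using (3.2), proves the statement on convexity.

Fix the samples and define

$$e_t(z)=\max_p|\phi_t(p,z)-T_t\hat V_{t+1}(p,z)|,\qquad \Delta_N=0,\qquad\Delta_t=e_t+T_t\Delta_{t+1}.$$

We claim that, for every $p$,

$$|\hat V_t-V_t^*|(p,\cdot)\le\Delta_t,\qquad|\hat V_t-V_t^{\hat\pi}|(p,\cdot)\le\Delta_t. \tag{6.12}$$

At $t=N$ the three value functions coincide. If (6.12) holds at $t+1$, then $\phi_t$ is within $\Delta_t$ of both $T_tV_{t+1}^*$ and $T_tV_{t+1}^{\hat\pi}$, at every position. Comparing the maxima in (2.2) and (4.2) gives the first inequality at $t$. Evaluating at the action $\hat\pi_t(p,z)$ gives the second.

The pair $(\hat V_{t+1},S_{t+1})$ depends only on the samples of later dates. We may therefore apply Proposition 3.1 conditionally on those samples. For a state path independent of all samples, we obtain

$$E\Delta_0(Z_0)=\sum_{t<N}Ee_t(Z_t)\le NB\gamma_n.$$

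Together with (6.12), this proves both bounds. □

The lower bounds use the standard hypercube and packing arguments. In both proofs, $\mathcal P=\mathcal A=\{0,1\}$ and $\alpha(p,a)=a$, and only the final reward is non-zero.

*Proof of Theorem 4.2.* Let $D=\lceil2\sqrt n\rceil\le3\sqrt n$ and take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_D$. Put $R_N(p,z,a)=Bp\langle\mathbf e_0,z\rangle$. Let $Z_0=(\mathbf e_0+\mathbf e_J)/\sqrt2$, with $J$ uniform on $\{1,\dots,D\}$, and let $W_t$ be the identity for $t<N$. For $\vartheta\in\{-1,1\}^D$ and a standard normal $\xi$, define

$$W_Nz=\frac1{\sqrt2}\Big(\xi\langle\mathbf e_0,z\rangle+\frac1{\sqrt D}\sum_{j=1}^D\vartheta_j\langle\mathbf e_j,z\rangle\Big)\mathbf e_0.$$

Then $E|W_N^*y|^2=\langle\mathbf e_0,y\rangle^2$ and $Z_N=\frac12(\xi+\vartheta_J/\sqrt D)\,\mathbf e_0$, so (2.3) holds. At date $N-1$ it is optimal to choose $a=1$ exactly when $\vartheta_J=1$. The other action loses $B/(2\sqrt D)$.

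Only the sample $\mathcal S_{N-1}$ depends on $\vartheta$. If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the laws of this sample is

$$n\cdot\frac1D\cdot\frac2D\le\frac12.$$

By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly distributed $\vartheta$, every method therefore takes the wrong action with probability at least $1/4$. For some $\vartheta$, its expected loss is at least $B/(8\sqrt D)\ge Bn^{-1/4}/14$. □

*Proof of Proposition 4.3.* Write $z=(z_0,x)\in\mathbb R\times\mathbb R^d$. Given unit vectors $x_1,\dots,x_M$, let $Z_0=(1,x_J)/\sqrt2$ with $J$ uniform. The transition is deterministic and depends on $\vartheta\in\{0,1\}^M$.

For (i), take a maximal family of unit vectors with pairwise scalar products at most $1/2$. The caps $\{x:\langle x,x_j\rangle>1/2\}$ cover the sphere, and each has normalized measure at most $e^{-d/8}$. Hence $M\ge e^{d/8}$. Fix a unit vector $\mathbf e$, put

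$$h_\vartheta(z)=\max_j\vartheta_j\big(2\langle x_j,x\rangle-z_0\big)^+,$$

and let $z$ move to $(z_0,h_\vartheta(z)\mathbf e)$. With $R_1(p,z,a)=p(\langle\mathbf e,x\rangle-z_0/2)$, we get $V_0^*(p,z)=(h_\vartheta(z)-z_0/2)^+$. This function is convex and $3$-Lipschitz.

For (ii), let $x_1,\dots,x_M$ be the standard basis, so that $M=d$. Take $W_1=\operatorname{diag}(1,\vartheta)$ and $R_1(p,z,a)=p(|x|-z_0/2)$.

In both cases, position $1$ earns $(\vartheta_J-\frac12)/\sqrt2$, and a sampled transition with index $j$ reveals only $\vartheta_j$. Let $\vartheta$ be uniformly distributed. Since $n\le M/2$, a fresh index $J$ is absent from the sample with probability at least $1/2$. In that event the decision is wrong with probability $1/2$, at a loss of $1/(2\sqrt2)$. The average loss is thus at least $1/(8\sqrt2)>1/12$. □
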